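# An exact descent formula for cone-convex set-valued maps, finite multiplier rules and applications in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ha estimated the rate of descent of a convex set-valued map $F:X\rightrightarrows Y$ in terms of coderivatives, under hypotheses which turn out to force $F$ to be single-valued and affine. We give an exact formula, in terms of $\varepsilon$-coderivatives, for all cone-convex maps between Banach spaces with cone-bounded values and lower semicontinuous linear scalarizations.

We then determine when finitely many multipliers suffice, assuming a cone-compact reference value and a regularity condition that is automatic when $\dim X<\infty$. Let the cone be solid and $\dim Y\ge2$. The rate equals the distance from zero to the convex hull of the coderivatives for all such maps if and only if $X$ contains no copy of $\ell_1$. If $\dim X=n$, then $n$ coderivatives suffice. For arbitrary $X$ and a bounded reference value in $\mathbb R^m$, $O(\varepsilon^{-(m-1)/2})$ $\varepsilon$-coderivatives suffice. Both counts are optimal. We deduce necessary and sufficient conditions for weak minimizers of these maps, and we answer a question of Ha on ideal maximizers.

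**Key Words:** Set-valued map, directional derivative, coderivative, multiplier rule, set optimization

**Mathematics subject classifications (MSC 2020):** 49J53, 90C46, 46B20

## 1 Introduction

In set optimization one minimizes a map $F:X\rightrightarrows Y$ whose values lie in a space ordered by a cone $K$. Kuroiwa's set approach [15] compares these values as whole sets. For the lower set order, a direction of descent must improve all points of $F(x)$ at once. A dual certificate of optimality therefore has to combine information from several points of $F(x)$, and it is natural to ask how many are needed.

Ha [7] defined a directional derivative $DF(x,d)$ by means of a Hausdorff-type distance and derived optimality conditions from it. Its link with coderivatives is [7, Prop. 4.6], which concerns upper semicontinuous compact-valued maps with convex graph and full domain that have this derivative in all directions. It bounds the rate of descent from above and, up to a constant $\xi\le1$, from below. When $X=\mathbb R^n$, it also expresses the relevant subdifferential as a convex hull of coderivatives. A related slope was studied in [8].

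Multiplier rules were subsequently obtained by Amahroq and Oussarhan [1], by Huerga, Jiménez and Novo [14], and by Bouza, Quintana, Tammer and Tuan [2]. The last paper is the closest to ours. Besides nonconvex Lipschitz maps, it treats $K$-convex maps that are locally order-bounded around an interior point of the domain. Under a compactness assumption on $F(x)$, its Fermat rule for these maps involves a weak* closed convex hull of coderivatives. For linear vector problems, dual formulas based on the same signed distance as in [7] were recently given by Han [9].

In this paper we first show that the derivative of [7] exists for a $K$-convex map only where its value is a singleton. We then prove an exact formula for the rate of descent of $K$-convex maps with $K$-bounded values and lower semicontinuous linear scalarizations. It needs no differentiability, compactness or interiority (Theorem 4.1).

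Our main results, Theorems 4.2 and 4.3, settle when the weak* closure can be removed. Suppose that $F(x)$ is $K$-compact and that the regularity condition (R) of Section 4 holds.

- The norm closure suffices if $X$ contains no copy of $\ell_1$.
- If $\dim X=n$, no closure is needed and $n$ terms suffice, also at boundary points of the domain.
- In every Banach space, finitely many $\varepsilon$-coderivatives suffice without closure. Their number is $O(\varepsilon^{-(m-1)/2})$ if $F(x)$ is bounded and $\dim Y=m$.

Each assertion is optimal for every solid pointed cone in dimension at least two. For such cones, the weak* closure in Theorem 4.1 can always be replaced by the norm closure exactly when $X$ is reflexive.

The weak* formulas themselves are of a classical type. Theorem 4.1 follows the pattern of the supremum rules in [3, 10]. At interior points, Theorem 4.2 (i) follows from Valadier's formula [17] and is essentially the convex rule of [2]. Apart from Propositions 3.1 (i) and 5.1, the latter of which answers the question in [7, Remark 5.1], our results concern $K$-convex maps.

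Section 2 collects the tools. Section 3 deals with directional derivatives and Section 4 with coderivatives. Optimality conditions are given in Section 5.

## 2 Notation and auxiliary results

Let $X$ and $Y$ be nonzero real Banach spaces, and let $K\subset Y$ be a pointed closed convex cone with positive dual cone $K^*$. We write $y\le y'$ if $y'-y\in K$. Closed unit balls are denoted by $\mathbb B$, and the norm and weak* closures by $\operatorname{cl}$ and $\operatorname{cl}^*$. The set of convex combinations of at most $p$ points of $A$ is $\operatorname{co}_pA$. The distance to the empty set is $+\infty$.

A set $A\subset Y$ is *$K$-bounded* if $A\subset M\mathbb B+K$ for some $M$. It is *$K$-compact* if every cover of $A$ by sets $U+K$, with $U$ open, has a finite subcover. Its set of minimal points is $\operatorname{Min}A$. We use the relations
$$A\preceq_lB\iff B\subset A+K,\qquad A\prec_lB\iff B\subset A+\operatorname{int}K,\qquad A\preceq_uB\iff A\subset B-K,$$
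and we write $A\preceq_cB$ if $A=B$ or $A-B\subset-K$.

The signed distance $\Delta(y):=\operatorname{dist}(y,-K)-\operatorname{dist}(y,Y\setminus(-K))$ is sublinear, $1$-Lipschitz and increasing for $\le$, see [7, Prop. 3.1]. Moreover, $\{\Delta\le0\}=-K$ and $\{\Delta<0\}=-\operatorname{int}K$. The set
$$Q:=\partial\Delta(0)\subset K^*\cap\mathbb B$$
is convex and weak* compact, and $\Delta(y)=\max_{y^*\in Q}\langle y^*,y\rangle$. We always give $Q$ the weak* topology.

Every unit vector $y^*$ of $K^*$ lies in $Q$. Indeed, $\langle y^*,y\rangle\le\operatorname{dist}(y,-K)$ for all $y$, and $y+\rho\mathbb B\subset-K$ implies $\langle y^*,y\rangle\le-\rho$.

**Lemma 2.1.** *Let $A\subset Y$ be nonempty and $K$-compact.*

*(i) Every continuous increasing function $f:Y\to\mathbb R$ attains its minimum on $A$.*

*(ii) For each $\varepsilon>0$ there are $a_1,\dots,a_p\in A$ with $A\subset\{a_1,\dots,a_p\}+\varepsilon\mathbb B+K$. In particular, $A$ is $K$-bounded and $y^*\mapsto\inf_{a\in A}\langle y^*,a\rangle$ is continuous on $Q$.*

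*Proof.* (i) Otherwise the open sets $\{f>c\}=\{f>c\}+K$, $c>\inf_Af$, cover $A$ and have no finite subcover.

(ii) Use the cover by the sets $a+\varepsilon\operatorname{int}\mathbb B+K$, $a\in A$. On $Q$, the infimum differs from the continuous function $\min_i\langle y^*,a_i\rangle$ by at most $\varepsilon$. □

For a convex function $f$ that is finite at $x$, and for $\varepsilon\ge0$, let
$$\partial_\varepsilon f(x):=\{x^*\mid\langle x^*,u-x\rangle\le f(u)-f(x)+\varepsilon\ \text{ for all }u\}.$$
Besides basic convex analysis, we rely on the following known results.

**Proposition 2.1.**

*(i) ([18, Thm. 2.4.11]) If $f$ is proper, convex and lower semicontinuous, $x\in\operatorname{dom}f$ and $\varepsilon>0$, then*
$$\sup_{x^*\in\partial_\varepsilon f(x)}\langle x^*,d\rangle=\inf_{t>0}\frac{f(x+td)-f(x)+\varepsilon}{t}.$$

*(ii) (Haydon [11], combined with Milman's theorem) If a Banach space contains no isomorphic copy of $\ell_1$, then $\operatorname{cl}^*\operatorname{co}W=\operatorname{cl}\operatorname{co}W$ for every weak\* compact subset $W$ of its dual.*

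*(iii) (Fenchel–Bunt, see [12]) If $W$ is a connected subset of an affine space of dimension $n\ge1$, then $\operatorname{co}W=\operatorname{co}_nW$.*

*(iv) (Bronshtein–Ivanov [4]) For each nonempty compact convex set $A\subset\mathbb R^m$ there is $C$ such that, for $0<\varepsilon\le1$, some polytope with at most $C\varepsilon^{-(m-1)/2}$ vertices is within Hausdorff distance $\varepsilon$ of $A$.*

*(v) (Pełczyński [16]) Every nonreflexive Banach space contains a bounded basic sequence on which some continuous linear functional is identically $1$.*

A map $F:X\rightrightarrows Y$ is *$K$-convex* if $\{(u,v)\mid v\in F(u)+K\}$ is convex. A direction $d$ is *admissible* at $x\in\operatorname{dom}F$ if $x+td\in\operatorname{dom}F$ for small $t>0$.

## 3 The Hausdorff-type distance and directional derivatives

For nonempty $K$-bounded sets $A$ and $B$, put, as in [7],
$$h(A,B):=\sup_{b\in B}\inf_{a\in A}\Delta(a-b),\qquad d_K(A,B):=\max\{h(A,B),h(B,A)\}.$$
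Let $F$ have compact values, let $d$ be admissible at $x$, and set $A_t:=(F(x+td)-F(x))/t$. Ha's derivative $DF(x,d)$ is the nonempty $K$-compact set $A=\operatorname{Min}A$ such that $d_K(A_t,A)\to0$ as $t\downarrow0$, if such a set exists [7, Prop. 4.1]. Its existence is a severe restriction.

**Proposition 3.1.** *Suppose that $F$ has compact values and that $DF(x,d)$ exists.*

*(i) There is $\bar y\in F(x)$ with $F(x)\subset\bar y-K$.*

*(ii) If $F$ is $K$-convex, then $F(x)$ is a singleton.*

*Proof.* (i) Let $A=DF(x,d)$, and take $t$ so small that $d_K(A_t,A)<1$. Subadditivity of $\Delta$ gives
$$\sup_{b\in A_t}\Delta(-b)\le1+\sup_{a\in A}\Delta(-a)<\infty,\qquad\inf_{b\in A_t}\Delta(b)\le1+\inf_{a\in A}\Delta(a).$$
Hence there is $M$, independent of $t$, such that
$$\Delta(y-v)\le Mt\quad\text{for all }y\in F(x),\ v\in F(x+td),\tag{1}$$
and such that $\Delta(v_t-y_t)\le Mt$ for some $v_t\in F(x+td)$ and $y_t\in F(x)$. Thus $\Delta(y-y_t)\le2Mt$ for all $y\in F(x)$. Any cluster point $\bar y$ of $y_t$ as $t\downarrow0$ has the required property.

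(ii) Fix $t_0>0$ and $w\in F(x+t_0d)$, and let $y,y'\in F(x)$. For small $t$, $K$-convexity gives $v\in F(x+td)$ with $v\le y'+(t/t_0)(w-y')$. By (1),
$$\Delta\big(y-y'-(t/t_0)(w-y')\big)\le Mt.$$
Letting $t\downarrow0$ gives $y\le y'$. By symmetry and pointedness, $y=y'$. □

**Remark 3.1.** Under the hypotheses of [7, Prop. 4.6], the graph of $F$ is convex and $\operatorname{dom}F=X$. The inclusion $\frac12F(x+u)+\frac12F(x-u)\subset F(x)$ and Proposition 3.1 then show that all values of $F$ are singletons. So $F$ is an affine map.

From here until the end of Section 4, **$F$ is $K$-convex with $K$-bounded values**, and $x\in\operatorname{dom}F$. For $y^*\in Q$ put
$$\varphi_{y^*}(u):=\inf_{v\in F(u)}\langle y^*,v\rangle,\qquad r_{y^*}(u):=\varphi_{y^*}(u)-\varphi_{y^*}(x),\qquad g(u):=h(F(u),F(x)).$$
All three functions equal $+\infty$ outside $\operatorname{dom}F$. The functions $\varphi_{y^*}$ are convex. For $u\in\operatorname{dom}F$, the function $y^*\mapsto\varphi_{y^*}(u)$ is bounded and upper semicontinuous on $Q$.

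The next lemma is a one-sided form of Hörmander's formula [13].

**Lemma 3.1.** *We have $g=\sup_{y^*\in Q}r_{y^*}$. In particular, $g$ is convex, finite on $\operatorname{dom}F$, and $g(x)=0$.*

*Proof.* Let $u\in\operatorname{dom}F$. Since $F(u)+K$ is convex and $Q$ is convex and compact, the minimax theorem gives
$$\inf_{v\in F(u)}\Delta(v-y)=\inf_{v\in F(u)+K}\max_{y^*\in Q}\langle y^*,v-y\rangle=\max_{y^*\in Q}\big(\varphi_{y^*}(u)-\langle y^*,y\rangle\big).$$
Take the supremum over $y\in F(x)$. □

**Definition 3.1.** For an admissible direction $d$, let
$$D_hF(x,d):=\lim_{t\downarrow0}\frac{h(F(x+td),F(x))}{t}=g'(x;d)\in[-\infty,+\infty).$$
The *rate of descent* of $F$ at $x$ is
$$\kappa(x):=\sup\{-D_hF(x,d)\mid d\text{ admissible},\ \|d\|\le1\}\in[0,+\infty].$$

The limit always exists because $g$ is convex. The number $\kappa(x)$ is the strong slope of $g$ at $x$; compare [8].

**Proposition 3.2.**

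*(i) If $F$ has compact values and $DF(x,d)$ exists, then $D_hF(x,d)=\min_{v\in DF(x,d)}\Delta(v)$.*

*(ii) If $F(x)$ is $K$-compact and $d$ is admissible, then $D_hF(x,d)=\max_{y^*\in Q}\varphi'_{y^*}(x;d)$.*

*(iii) $\kappa(x)=\operatorname{dist}(0,\partial g(x))$.*

*Proof.* (i) Since $F(x)$ is a singleton, $g(x+td)/t=\inf_{A_t}\Delta$. With $A=DF(x,d)$, subadditivity gives $|\inf_{A_t}\Delta-\inf_A\Delta|\le d_K(A_t,A)$. The infimum over $A$ is attained by Lemma 2.1.

(ii) The inequality $\ge$ follows from Lemma 3.1. For small $t>0$, the functions $y^*\mapsto r_{y^*}(x+td)/t$ are upper semicontinuous by Lemma 2.1, and they decrease as $t\downarrow0$. Hence the sets
$$\{y^*\in Q\mid r_{y^*}(x+td)/t\ge g'(x;d)\}$$
are nonempty, compact and nested. A common point gives equality.

(iii) Clearly $\kappa(x)\le\|x^*\|$ for $x^*\in\partial g(x)$. If $\kappa(x)<\infty$, then $x$ minimizes $g+\kappa(x)\|\cdot-x\|$. The sum rule then yields $x^*\in\partial g(x)$ with $\|x^*\|\le\kappa(x)$. □

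**Example 3.1.** Let $X=\mathbb R$, let $Y=\mathbb R^2$ be Euclidean, $K=\mathbb R^2_+$ and $F(u)=(u,u)+\mathbb B$. Then $DF(x,d)$ exists nowhere. On the other hand, $D_hF(x,d)=\Delta((d,d))$ and $\kappa(x)=1$.

## 4 Exact formulas in terms of coderivatives

By Proposition 3.2 (iii), it remains to describe $\partial g(x)$ through $F$. For $y\in F(x)$ and $\varepsilon\ge0$, the *$\varepsilon$-coderivative* is
$$D^*_\varepsilon F(x,y)(y^*):=\{x^*\mid\langle x^*,u-x\rangle\le\langle y^*,v-y\rangle+\varepsilon\ \text{ for all }(u,v)\in\operatorname{gr}F\}.$$
For $\varepsilon=0$ it is the coderivative $D^*F(x,y)(y^*)$ of convex analysis. Put
$$\Theta_\varepsilon(x):=\bigcup_{y\in F(x),\ y^*\in Q}D^*_\varepsilon F(x,y)(y^*),\qquad\Theta(x):=\Theta_0(x).$$
The definitions and Lemma 3.1 give
$$\Theta_\varepsilon(x)\subset\bigcup_{y^*\in Q}\partial_\varepsilon\varphi_{y^*}(x)\subset\partial_\varepsilon g(x).\tag{2}$$
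Conversely, if $y\in F(x)$ and $\langle y^*,y\rangle\le\varphi_{y^*}(x)+\eta$, then $\partial_\varepsilon\varphi_{y^*}(x)\subset D^*_{\varepsilon+\eta}F(x,y)(y^*)$. Hence $\partial_\varepsilon\varphi_{y^*}(x)\subset\Theta_{2\varepsilon}(x)$ for $\varepsilon>0$, and Lemma 2.1 (i) gives
$$\Theta(x)=\bigcup_{y^*\in Q}\partial\varphi_{y^*}(x)\quad\text{if }F(x)\text{ is }K\text{-compact}.\tag{3}$$

We call $F$ *scalarly lsc* if all $\varphi_{y^*}$, $y^*\in Q$, are lower semicontinuous on $X$. This holds, for instance, if $F$ is upper semicontinuous with closed domain.

**Theorem 4.1.** *If $F$ is scalarly lsc, then*
$$\partial g(x)=\bigcap_{\varepsilon>0}\operatorname{cl}^*\operatorname{co}\Theta_\varepsilon(x),\qquad\kappa(x)=\lim_{\varepsilon\downarrow0}\operatorname{dist}\big(0,\operatorname{cl}^*\operatorname{co}\Theta_\varepsilon(x)\big).$$
*If, in addition, $X$ is reflexive, then*
$$\kappa(x)=\lim_{\varepsilon\downarrow0}\operatorname{dist}\big(0,\operatorname{co}\Theta_\varepsilon(x)\big).\tag{4}$$

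*Proof.* The sets $\partial_\varepsilon g(x)$ are convex and weak* closed, so (2) gives the inclusion $\supset$.

Suppose that $x^*\in\partial g(x)\setminus\operatorname{cl}^*\operatorname{co}\Theta_{2\varepsilon}(x)$ for some $\varepsilon>0$. There are $d\in X$ and $c\in\mathbb R$ with
$$\sup_{z^*\in\Theta_{2\varepsilon}(x)}\langle z^*,d\rangle<c<\langle x^*,d\rangle.$$
For $y^*\in Q$, the convex function $\chi(t):=r_{y^*}(x+td)-ct$ vanishes at $0$. By Proposition 2.1 (i), $\chi(\tau)<-\varepsilon$ for some $\tau>0$ depending on $y^*$. In particular, $d$ is admissible.

Fix $t_0>0$ with $x+t_0d\in\operatorname{dom}F$, and put
$$M:=\max\{0,\,g(x+t_0d)-ct_0\},\qquad t:=\frac{\varepsilon t_0}{M+\varepsilon}.$$
If $\tau\ge t$, then $\chi(t)\le0$ by convexity. If $\tau<t$, then $t=(1-\lambda)\tau+\lambda t_0$ with $0\le\lambda\le t/t_0$, and
$$\chi(t)\le-(1-\lambda)\varepsilon+\lambda M\le0.$$
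Since $t$ does not depend on $y^*$, we obtain $g(x+td)\le ct<\langle x^*,td\rangle$, a contradiction.

The formula for $\kappa(x)$ follows from Proposition 3.2 (iii) and the weak* compactness of dual balls. In a reflexive space, the weak* and norm closures of a convex set agree, which gives (4). □

To obtain exact coderivatives, or finite sums, we use a regularity condition. Let $X_0$ be the closed linear span of $\operatorname{dom}F-x$.

**(R)** The function $u\mapsto\operatorname{dist}(0,F(u)+K)$ is bounded on some nonempty relatively open subset of $x+X_0$.

The open set need not contain $x$. The function in (R) is convex and finite on $\operatorname{dom}F$, so (R) always holds when $\dim X<\infty$. It also holds if $F$ is upper semicontinuous, with a bounded value, at one interior point of its domain.

**Theorem 4.2.** *Assume that $F(x)$ is $K$-compact and that* (R) *holds.*

*(i) $\partial g(x)=\operatorname{cl}^*\operatorname{co}\Theta(x)$.*

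*(ii) If $X$ contains no copy of $\ell_1$, then $\partial g(x)=\operatorname{cl}\operatorname{co}\Theta(x)$ and*
$$\kappa(x)=\operatorname{dist}(0,\operatorname{co}\Theta(x)).\tag{5}$$

*(iii) If $\dim X=n<\infty$, then $\partial g(x)=\operatorname{co}_n\Theta(x)$.*

*(iv) For every $\varepsilon>0$ there is $p$ such that $\partial g(x)\subset\operatorname{co}_p\Theta_\varepsilon(x)$. Consequently $\partial g(x)=\bigcap_{\varepsilon>0}\operatorname{co}\Theta_\varepsilon(x)$, and (4) holds. If $\dim Y=m<\infty$ and $F(x)$ is bounded, one can take*
$$p\le C\varepsilon^{-(m-1)/2}\qquad(0<\varepsilon\le1),$$
*where $C$ depends only on $Y$ and $F(x)$.*

*Proof. Step 1: reduction to $X_0=X$.* The sets $\partial g(x)$ and $\Theta_\varepsilon(x)$ are the preimages, under the restriction map $X^*\to X_0^*$, of the corresponding sets for $F(x+\cdot)|_{X_0}$. This map is a linear surjection, continuous and open for both the norm and the weak* topologies. Taking preimages therefore commutes with $\operatorname{co}_p$ and with both closures. The case $X_0=\{0\}$ is trivial, so we may assume $X_0=X$.

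By (R), there are $d_0\in X$, $\delta>0$ and $M\ge0$ such that
$$r_{y^*}\le g\le M\quad\text{on }x+d_0+\delta\mathbb B\quad\text{for all }y^*\in Q.\tag{6}$$

*Step 2: a compact substitute for $\Theta(x)$.* At boundary points of the domain, $\Theta(x)$ may be unbounded, so we homogenize it. For $(y^*,z^*,s)\in Q\times X^*\times\mathbb R_+$, consider the condition
$$\langle z^*,u-x\rangle\le s\,r_{y^*}(u)\quad\text{for all }u\in\operatorname{dom}F.\tag{7}$$
Put $\nu(z^*,s):=(M+1)s-\langle z^*,d_0\rangle$. By (6), condition (7) implies
$$\nu(z^*,s)\ge s+\delta\|z^*\|.\tag{8}$$
Let $Z$ be the set of triples satisfying (7) and $\nu(z^*,s)=1$, and let $W$ be its projection to $X^*\times\mathbb R$.

For $u\in\operatorname{dom}F$, the function $y^*\mapsto r_{y^*}(u)$ is bounded and, by Lemma 2.1, upper semicontinuous. So $Z$ is weak* closed. By (8), $Z$ and $W$ are weak* compact. Also by (8), every nonzero pair $(z^*,s)$ satisfying (7) for some $y^*$ has a positive multiple in $W$.

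Let $N$ be the normal cone to $\operatorname{dom}F$ at $x$. Call a pair $(z^*,s)$ *$\varepsilon$-good* if either $s>0$ and $z^*/s\in\Theta_\varepsilon(x)$, or $s=0$ and $z^*\in N$. By (3), all points of $W$ are $0$-good. Since $\Theta_\varepsilon(x)+N\subset\Theta_\varepsilon(x)$, we have:

$(*)$ If $(z^*,s)$ is a convex combination of $p$ $\varepsilon$-good pairs and $s>0$, then $z^*/s\in\operatorname{co}_p\Theta_\varepsilon(x)$.

*Step 3: separation.* Fix $x^*\in\partial g(x)$. By (6), $\nu(x^*,1)\ge1$. We claim that
$$w:=(x^*,1)/\nu(x^*,1)\in\operatorname{cl}^*\operatorname{co}W.\tag{9}$$
Suppose not. Separating, and then subtracting a multiple of $\nu$, we find $(d,a)\in X\times\mathbb R$ such that
$$\langle x^*,d\rangle+a>0>\langle z^*,d\rangle+as\quad\text{for all }(z^*,s)\in W.\tag{10}$$
The convex cone $E$ of admissible directions has $d_0$ as an interior point. If $d\notin\operatorname{int}E$, some nonzero $z^*\in N$ satisfies $\langle z^*,d\rangle\ge0$. A positive multiple of $(z^*,0)$ then lies in $W$, contrary to (10). Hence $d\in\operatorname{int}E$.

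By Proposition 3.2 (ii), there is $y^*\in Q$ such that $q:=\varphi'_{y^*}(x;\cdot)$ satisfies
$$q(d)=g'(x;d)\ge\langle x^*,d\rangle.$$
The convex function $q$ is finite at the interior point $d$ of its domain $E$, so it is proper. By (6) it is bounded above near $d_0$, so it is continuous at $d$.

Take $z^*\in\partial q(d)$. Positive homogeneity gives $\langle z^*,d\rangle=q(d)$ and $z^*\le q$. Thus $(y^*,z^*,1)$ satisfies (7), while $\langle z^*,d\rangle+a>0$. This contradicts (10) and proves (9).

*Step 4: proof of (i)–(iii).* In each case the inclusion $\supset$ follows from (2).

The last coordinate of $w$ is positive, so (9) and $(*)$ give $x^*\in\operatorname{cl}^*\operatorname{co}\Theta(x)$. This proves (i).

If $X$ contains no copy of $\ell_1$, neither does $X\times\mathbb R$. Then $w\in\operatorname{cl}\operatorname{co}W$ by Proposition 2.1 (ii), and $(*)$ gives $x^*\in\operatorname{cl}\operatorname{co}\Theta(x)$. With Proposition 3.2 (iii), this proves (ii).

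Let $\dim X=n$. The fibres of the projection $Z\to Q$ are convex. They are nonempty, because $\partial\varphi_{y^*}(x)\neq\emptyset$ if $x\in\operatorname{int}\operatorname{dom}F$, and $N\ne\{0\}$ otherwise. Since $Z$ is compact and $Q$ is connected and Hausdorff, $Z$ is connected. So $W$ is a connected subset of the $n$-dimensional affine space $\{\nu=1\}$. Proposition 2.1 (iii) gives $w\in\operatorname{co}_nW$, and $(*)$ proves (iii).

*Step 5: proof of (iv).* By Lemma 2.1, there are $y_1,\dots,y_p\in F(x)$ such that
$$\min_i\langle y^*,y_i\rangle\le\varphi_{y^*}(x)+\varepsilon\quad\text{for all }y^*\in Q.\tag{11}$$
For each $i$, consider the triples $(w^*,z^*,s)$ with $0\le s\le1$, $w^*\in sQ$, $\delta\|z^*\|\le1$ and
$$\langle z^*,u-x\rangle\le\langle w^*,v-y_i\rangle+s\varepsilon\quad\text{for all }(u,v)\in\operatorname{gr}F.$$
They form a convex weak* compact set. Its projection $W_i$ to $X^*\times\mathbb R$ consists of $\varepsilon$-good pairs.

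By (7), (8) and (11), $W\subset\bigcup_iW_i$. The convex hull of this union is weak* compact and equals $\operatorname{co}_p\bigcup_iW_i$. It contains $w$ by (9), so $(*)$ gives $x^*\in\operatorname{co}_p\Theta_\varepsilon(x)$. The stated consequences follow from the inclusions $\partial g(x)\subset\operatorname{co}\Theta_\varepsilon(x)\subset\partial_\varepsilon g(x)$ and weak* compactness.

Finally, let $\dim Y=m$ and let $F(x)$ be bounded. Apply Proposition 2.1 (iv) to $\operatorname{cl}\operatorname{co}F(x)$ with accuracy $\varepsilon/3$. By Carathéodory's theorem, each vertex is within $2\varepsilon/3$ of a convex combination of $m+1$ points of $F(x)$. These $O(\varepsilon^{-(m-1)/2})$ points satisfy (11). □

**Remark 4.1.** The set $\Theta_1(x)$ of [7], and the union in [7, (8)], both equal $\Theta(x)$. Indeed, they are unions of sets $D^*F(x,y)(y^*)$ with $y,z\in F(x)$ and $y^*\in\partial\Delta(y-z)\subset Q$. The choice $z=y$ is allowed whenever this coderivative is nonempty, since then $\Delta(v-y)\ge\langle y^*,v-y\rangle\ge0$ for all $v\in F(x)$.

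By Proposition 3.2 (i), the conclusions of [7, Prop. 4.6] therefore read
$$\xi\operatorname{dist}(0,\partial g(x))\le\kappa(x)\le\operatorname{dist}(0,\Theta(x)),\qquad\partial g(x)=\operatorname{co}\Theta(x)\ \text{ if }X=\mathbb R^n.$$
They are contained in Proposition 3.2 and Theorem 4.2, with $\xi$ replaced by $1$. The idea, used in Step 5, of replacing a value of $F$ by finitely many points also underlies the vectorization scheme of [5].

We now show that the restrictions on $X$ and the numbers of terms are optimal. The tool is a construction of maps with prescribed coderivatives, which works for any solid cone. Below, $|\cdot|$ is the Euclidean norm.

**Lemma 4.1.** *Let $\operatorname{int}K\ne\emptyset$, let $k$ be an integer with $1\le k<\dim Y$, and put $S=[0,1]^k$. Let $T\subset S\times(X^*,w^*)$ be compact, with nonempty convex sections $T_\sigma$, $\sigma\in S$. Then there are a Lipschitz, $K$-convex, compact-valued map $F$ with domain $X$, a number $\alpha>0$, a function $a:Q\to[\alpha,\infty)$ and a surjection $\pi:Q\to S$ with the following property. For $x=0$ and $y^*\in Q$, writing $a=a(y^*)$ and $\pi=\pi(y^*)$, we have*
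$$\max_{x^*\in T_\pi}\langle x^*,u\rangle\le\frac{r_{y^*}(u)}{a}\le\max_{(\sigma,x^*)\in T}\Big(\langle x^*,u\rangle-\tfrac12|\sigma-\pi|^2\Big)\quad(u\in X)\tag{12}$$
*and $\partial\varphi_{y^*}(0)=aT_\pi$. If $0\in\operatorname{cl}^*\operatorname{co}\bigcup_\sigma T_\sigma$, then $0\in\partial g(0)$.*

*Proof.* Fix $e\in\operatorname{int}K$ and put $a(y^*):=\langle y^*,e\rangle$. Then $a(y^*)\ge\alpha:=-\Delta(-e)>0$.

Choose a linear injection $J_0:\mathbb R^k\to Y$ whose range does not contain $e$. The convex set
$$P:=\{J_0^*y^*\mid y^*\in K^*,\ \langle y^*,e\rangle=1\}$$
has an interior point $\theta_0$. Otherwise some vector $J_0s-ce$ with $s\ne0$ would be annihilated by $K^*$, and would lie in $K\cap(-K)=\{0\}$.

Take $R>0$ with $S\subset R(P-\theta_0)$, and put
$$Js:=R(\langle\theta_0,s\rangle e-J_0s),\qquad\theta(y^*):=-J^*y^*/a(y^*).$$
Since $Q$ contains the unit vectors of $K^*$, we have $\theta(Q)=R(P-\theta_0)\supset S$. Let $\pi(y^*)$ be the point of $S$ nearest to $\theta(y^*)$. Then $\pi$ is onto. Define
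$$f(u,s):=\max_{(\sigma,x^*)\in T}\big(\langle x^*,u\rangle+\langle\sigma,s\rangle-\tfrac12|\sigma|^2\big),\qquad F(u):=\{Js+f(u,s)e\mid s\in S\}.$$
The function $f$ is jointly convex and Lipschitz. Hence $F$ is $K$-convex, Lipschitz and compact-valued. With $\theta=\theta(y^*)$,
$$\varphi_{y^*}(u)/a=\min_{s\in S}\big(f(u,s)-\langle\theta,s\rangle\big).$$

Let $b:=\frac12|\pi|^2-\langle\theta,\pi\rangle$. Taking $\sigma=\pi$ in the definition of $f$ and using $\langle\pi-\theta,s-\pi\rangle\ge0$, we see that the minimum is at least $b$ plus the left side of (12). Taking $s=\pi$, we see that it is at most $b$ plus the right side of (12). Both sides vanish at $u=0$, so (12) follows.

The left inequality gives $aT_\pi\subset\partial\varphi_{y^*}(0)$. Conversely, let $az^*\in\partial\varphi_{y^*}(0)$ and $d\in X$. The right inequality at $u=td$ gives $(\sigma_t,x_t^*)\in T$ with
$$\langle z^*,d\rangle\le\langle x_t^*,d\rangle-|\sigma_t-\pi|^2/(2t).$$
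Thus $\sigma_t\to\pi$ as $t\downarrow0$, and compactness of $T$ yields $\langle z^*,d\rangle\le\max_{x^*\in T_\pi}\langle x^*,d\rangle$. As $d$ is arbitrary, $z^*\in T_\pi$.

Finally, let $0\in\operatorname{cl}^*\operatorname{co}\bigcup_\sigma T_\sigma$. For each $u$, the left side of (12) is then nonnegative for some $\pi\in S$. So $g\ge0$. □

**Theorem 4.3.** *Let $\operatorname{int}K\neq\emptyset$ and $\dim Y\ge2$. In each of the following cases there is a $K$-convex compact-valued map $F:X\rightrightarrows Y$ such that, at $x=0$, we have $0\in\partial g(0)$, hence $\kappa(0)=0$, and the stated property holds.*

*(i) If $2\le\dim X=n<\infty$: $\ 0\notin\operatorname{co}_{n-1}\Theta(0)$.*

*(ii) If $\dim X=\infty$ and $m$ is an integer with $2\le m\le\dim Y$: there is $c>0$ such that $0\in\operatorname{co}_p\Theta_\varepsilon(0)$ implies $\varepsilon\ge cp^{-2/(m-1)}$. In particular, $0\notin\operatorname{co}\Theta(0)$.*

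*(iii) If $X$ contains a copy of $\ell_1$: $\ \operatorname{dist}(0,\operatorname{co}\Theta(0))>0$.*

*(iv) If $X$ is not reflexive: $\ \operatorname{dist}(0,\operatorname{co}\Theta_\varepsilon(0))>0$ for some $\varepsilon>0$.*

*In (i)–(iii), $F$ is Lipschitz on $X$. In (iv), it is Hausdorff continuous on a closed bounded domain, and hence scalarly lsc.*

*Proof.* (i) Take affinely independent $v_0,\dots,v_n\in X^*$ with sum zero. Apply Lemma 4.1 with $k=1$ and with singletons $T_\sigma$ that trace the set $\bigcup_{i=1}^n[v_0,v_i]$ continuously.

If $0\in\operatorname{co}_{n-1}\Theta(0)$, then, after rescaling, $0$ is a convex combination of $n-1$ points of this set. Its barycentric coordinate at one of $v_1,\dots,v_n$ must then vanish. But all its barycentric coordinates equal $1/(n+1)$.

(ii) Let $k=m-1$, and let $(f_j)$ be a dense sequence in
$$\mathcal F:=\Big\{f\in C(S)\ \Big|\ \|f\|_\infty\le1,\ \int_Sf=0\Big\}.$$
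Choose a biorthogonal sequence $(z_j,z_j^*)$ in $X\times X^*$ with $\|z_j^*\|\le2^{-j}$. Put $T_\sigma:=\{\sum_jf_j(\sigma)z_j^*\}$. This point depends continuously on $\sigma$ and has integral zero. Hence
$$0\in\operatorname{cl}^*\operatorname{co}\bigcup_\sigma T_\sigma,\qquad\langle x^*,z_j\rangle=f_j(\sigma)\ \text{ for all }(\sigma,x^*)\in T\text{ and all }j.\tag{13}$$
Let $F$ be given by Lemma 4.1.

Suppose that $0$ is a convex combination of $x_1^*,\dots,x_p^*\in\Theta_\varepsilon(0)$. By (2), $x_i^*\in\partial_\varepsilon\varphi_{y_i^*}(0)$ for some $y_i^*\in Q$. Put
$$\pi_i:=\pi(y_i^*),\qquad\rho(\sigma):=\tfrac12\min_i|\sigma-\pi_i|^2,\qquad\bar\rho:=\int_S\rho.$$
The cubes of side $(2p)^{-1/k}$ centred at the $\pi_i$ cover at most half of $S$. Therefore $\bar\rho\ge\frac1{16}(2p)^{-2/k}$.

Since $(\rho-\bar\rho)/k\in\mathcal F$, some $j$ satisfies $kf_j\le\rho-\bar\rho/2$. By (12) and (13), $r_{y_i^*}(kz_j)\le-\alpha\bar\rho/2$. So
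$$\langle x_i^*,kz_j\rangle\le\varepsilon-\alpha\bar\rho/2\quad\text{for every }i.$$
Taking the convex combination gives $\varepsilon\ge\frac{\alpha}{32}(2p)^{-2/k}$.

(iii) Let $k=1$ and take $(f_j)$ as above. Choose a bounded sequence $(z_j)$ with $\|\sum c_jz_j\|\ge\sum|c_j|$ for all finite sums. The sets
$$T'_\sigma:=\{x^*\in\mathbb B\mid\langle x^*,z_j\rangle=f_j(\sigma)\text{ for all }j\}$$
are convex, are nonempty by the Hahn–Banach theorem, and have compact graph.

Select a point of each $T'_\sigma$. The Riemann sums of this selection, with mesh tending to zero, have a weak* cluster point $c^*$. It lies in $\operatorname{cl}^*\operatorname{co}\bigcup_\sigma T'_\sigma$ and vanishes at every $z_j$. Hence $T_\sigma:=T'_\sigma-c^*$ satisfies (13). Let $F$ be given by Lemma 4.1.

Take $x_1^*,\dots,x_p^*\in\Theta(0)$, so that $x_i^*\in a_iT_{\pi_i}$ with $a_i\ge\alpha$. Some function in $\mathcal F$ equals $1$ at all the $\pi_i$. So some $j$ satisfies $f_j(\pi_i)\ge\frac12$ for all $i$, and then $\langle x_i^*,z_j\rangle\ge\alpha/2$. Every convex combination of the $x_i^*$ thus has norm at least $\alpha/(2\sup_j\|z_j\|)$.

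(iv) Let $G:\mathbb R^2\rightrightarrows Y$ be the map from (i), and let $r^G_{y^*}$ be its associated functions. None of them is minimized at $0$, and they depend continuously on $y^*$ by Lemma 2.1. Compactness of $Q$ gives $b_1,\dots,b_p\in\mathbb R^2$ and $c>0$ with
$$\min_ir^G_{y^*}(b_i)\le-2c\quad\text{for all }y^*\in Q.\tag{14}$$

Take a bounded basic sequence and a functional $z^*$ as in Proposition 2.1 (v). Label the sequence $z_{j,i}$, where $j\ge1$ and $0\le i\le p$. Put
$$u_{j,i}:=(1-1/j)z_{j,0}+z_{j,i}/j\qquad(j\ge1,\ 1\le i\le p).$$
Let $\Lambda$ be the set of nonnegative families $\lambda=(\lambda_{j,i})_{j\ge1,\,1\le i\le p}$ with sum at most $1$, and let $U\lambda:=\sum\lambda_{j,i}u_{j,i}$. For $i\geq 1$, the coefficient of $z_{j,i}$ in $U\lambda$ is $\lambda_{j,i}/j$. So $U$ is injective.

Suppose that $\lambda^{(n)}\in\Lambda$ and $U\lambda^{(n)}\to u$. By continuity of the coefficient functionals, $\lambda^{(n)}$ converges coordinatewise to some $\lambda\in\Lambda$. The vectors $u$ and $U\lambda$ have the same coefficients, so $u=U\lambda$. Applying $z^*$ gives $\sum\lambda^{(n)}_{j,i}\to\sum\lambda_{j,i}$. Since the terms are nonnegative, $\lambda^{(n)}\to\lambda$ in $\ell_1$.

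It follows that $\Omega:=U\Lambda$ is closed, bounded and convex, and that $L(U\lambda):=\sum\lambda_{j,i}b_i$ defines a continuous affine map $L:\Omega\to\mathbb R^2$ with $L(0)=0$. Let $F:=G\circ L$ on $\Omega$, with empty values elsewhere. Then $g\ge0$, because this holds for $G$.

Let $x^*\in\Theta_c(0)$. By (2) and (14), there is $i$ with $\langle x^*,u_{j,i}\rangle\le-c$ for all $j$. Since $\|u_{j,i}-z_{j,0}\|\to0$, we get
$$\limsup_{j\to\infty}\langle x^*,z_{j,0}\rangle\le-c.$$
This inequality passes to convex combinations. Hence $\operatorname{dist}(0,\operatorname{co}\Theta_c(0))\ge c/\sup_j\|z_{j,0}\|$. □

Together, the three theorems identify the spaces in which each formula is valid.

**Corollary 4.1.** *Fix $Y$ and $K$ with $\dim Y\ge2$ and $\operatorname{int}K\ne\emptyset$.*

*(i) The equality $\partial g(x)=\operatorname{co}\Theta(x)$ holds for all $F$ and $x$ as in Theorem 4.2 if and only if $\dim X<\infty$.*

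*(ii) Formula (5) holds for all $F$ and $x$ as in Theorem 4.2 if and only if $X$ contains no copy of $\ell_1$.*

*(iii) Formula (4) holds for all $F$ and $x$ as in Theorem 4.1 if and only if $X$ is reflexive.*

For the role of qualification conditions and biduals in scalar formulas for maxima, compare [6].

**Example 4.1.** Neither assumption of Theorem 4.2 can be omitted from its assertions (i) and (ii).

(i) *Compactness.* Take $X$, $Y$, $K$ as in Example 3.1, let $H:=\{y\mid y_1>0,\ y_1y_2\ge1\}$, and put
$$F(u):=(H+(u,u))\cap\{y\mid y_2\ge-u\}.$$
The graph is closed and convex, the values are $K$-bounded, and (R) holds. At $x=0$, the functional $y^*=(0,1)$ gives $g(u)\ge|u|$, so $0\in\partial g(0)$. For $y\in F(0)=H$, we have $y+(u,u)\in F(u)$ when $|u|$ is small. Hence any element of $D^*F(0,y)(y^*)$ equals $y_1^*+y_2^*$, and $\Theta(0)\subset[1,\sqrt2]$.

(ii) *Condition* (R). Let $X=\ell_2$, $\Omega:=\{u\mid|u_j|\le4^{-j}\text{ for all }j\}$ and
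$$Lu:=\Big(\sum_{j\text{ odd}}2^ju_j,\ \sum_{j\text{ even}}2^ju_j\Big).$$
With $G$ as in the preceding proof, $F:=G\circ L$ is continuous and compact-valued on $\Omega$, and $0\in\partial g(0)$. By Lemma 4.1, each $r^G_{y^*}$ has a nonzero gradient $(\beta_1,\beta_2)$ at $0$. An element of $\partial\varphi_{y^*}(0)$ would have coordinates $2^j\beta_1$ for odd $j$ and $2^j\beta_2$ for even $j$. No such vector lies in $\ell_2$, so $\Theta(0)=\emptyset$.

## 5 Necessary and sufficient conditions for minimizers, and a condition for maximizers

In the terminology of [7], $x$ is a *local strict $\prec_l$-minimizer* if no $u\ne x$ near $x$ satisfies $F(u)\prec_lF(x)$. Such points are also called weak minimizers. It is a *local ideal $\preceq$-maximizer* if $F(u)\preceq F(x)$ for all $u\ne x$ in $\operatorname{dom}F$ near $x$. The global notions are defined in the same way.

In the next statement, the $\lambda_i$ are convex weights, $y_i\in F(x)$ and $y_i^*\in Q$. Convex constraints can be included in $\operatorname{dom}F$.

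**Theorem 5.1.** *Let $\operatorname{int}K\ne\emptyset$, let $F$ be $K$-convex with $K$-bounded values, and let $F(x)$ be nonempty and $K$-compact. The following are equivalent:*

*(a) $x$ is a local strict $\prec_l$-minimizer;*

*(b) $x$ is a global strict $\prec_l$-minimizer;*

*(c) $D_hF(x,d)\ge0$ for every admissible $d$.*

*They are also equivalent to each of the following, under the assumption given with it:*

*(d) if $F$ is scalarly lsc: $0\in\operatorname{cl}^*\operatorname{co}\Theta_\varepsilon(x)$ for every $\varepsilon>0$;*

*(e) if* (R) *holds: for every $\varepsilon>0$ there is a finite sum with $0\in\sum_i\lambda_iD_\varepsilon^*F(x,y_i)(y_i^*)$;*

*(f) if* (R) *holds and $X$ contains no copy of $\ell_1$: for every $\varepsilon>0$ there is a finite sum with $0\in\sum_i\lambda_iD^*F(x,y_i)(y_i^*)+\varepsilon\mathbb B$;*

*(g) if $\dim X=n<\infty$: $\ 0\in\sum_{i=1}^n\lambda_iD^*F(x,y_i)(y_i^*)$ for some $\lambda_i$, $y_i$, $y_i^*$.*

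*Proof.* For $u\in\operatorname{dom}F$, the function $y\mapsto\inf_{v\in F(u)}\Delta(v-y)$ is Lipschitz and decreasing. It is negative exactly on $F(u)+\operatorname{int}K$. By Lemma 2.1, it attains its supremum $g(u)$ on $F(x)$. Hence $F(u)\prec_lF(x)$ if and only if $g(u)<0$.

Since $g$ is convex and $g(x)=0$, each of (a)–(c) is equivalent to $0\in\partial g(x)$. The remaining equivalences follow from Theorems 4.1 and 4.2. □

**Remark 5.1.** By Theorem 4.3, the restriction on $X$ in (f) and the number $n$ in (g) are optimal.

If the derivatives $DF(x,d)$ exist, then $F(x)$ is a singleton and (c) says that $DF(x,d)\cap(-\operatorname{int}K)=\emptyset$ for all admissible $d$. This is the sufficient condition for the strict orders in [7, Prop. 5.2 (ii)]. Theorem 5.1 shows that it is also necessary and, for $\prec_l$, extends it to arbitrary $K$-compact values $F(x)$.

We finish with maximizers. At a local ideal maximizer, [7, Prop. 5.1 (ii)] gives $DF(x,d)\cap(-K)\ne\emptyset$. It is asked in [7, Remark 5.1] whether, for $\preceq_u$ and $\preceq_c$, this can be strengthened to $DF(x,d)\preceq_c\{0\}$. The answer is yes, without any convexity.

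**Proposition 5.1.** *Suppose that $F$ has compact values and that $DF(x,d)$ exists. If $x$ is a local ideal $\preceq_u$-maximizer or $\preceq_c$-maximizer, then $DF(x,d)\subset-K$, that is, $DF(x,d)\preceq_c\{0\}$.*

*Proof.* Let $A=DF(x,d)$, and let $\bar y$ be as in Proposition 3.1 (i). In both cases, $F(x+td)\subset F(x)-K=\bar y-K$ for small $t$. So $B_t:=(F(x+td)-\bar y)/t$ satisfies
$$B_t\subset A_t\cap(-K),\qquad A_t\subset B_t+K.$$
Fix $a\in A$ and $\eta>0$, and take a small $t$ with $d_K(A_t,A)<\eta$. There is $b\in A_t$ with $\Delta(b-a)<\eta$, and by monotonicity we may take $b\in B_t$. There is also $a'\in A$ with $\Delta(a'-b)<\eta$. Then $\Delta(a'-a)<2\eta$ and $\Delta(a')<\eta$.

Thus the continuous increasing function $v\mapsto\max\{\Delta(v-a),\Delta(v)\}$ has nonpositive infimum on $A$. By Lemma 2.1, the infimum is attained at some $v\in A$, and then $v\le a$ and $v\in-K$. Since $A=\operatorname{Min}A$, we conclude that $a=v\in-K$. □

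## References

[1] Amahroq, T., Oussarhan, A.: Lagrange multiplier rules for weakly minimal solutions of compact-valued set optimization problems. *Asia-Pac. J. Oper. Res.* 36, no. 4 (2019).

[2] Bouza, G., Quintana, E., Tammer, C., Tuan, V. A.: The Fermat rule for set optimization problems with Lipschitzian set-valued mappings. *J. Nonlinear Convex Anal.* 21, 1137-1174 (2020); arXiv:2107.12084.

[3] Brøndsted, A.: On the subdifferential of the supremum of two convex functions. *Math. Scand.* 31, 225-230 (1972).

[4] Bronshtein, E. M., Ivanov, L. D.: The approximation of convex sets by polyhedra. *Siberian Math. J.* 16, 852-853 (1975).

[5] Eichfelder, G., Quintana, E., Rocktäschel, S.: A vectorization scheme for nonconvex set optimization problems. *SIAM J. Optim.* 32, 1184-1209 (2022).

[6] Fitzpatrick, S. P., Simons, S.: On the pointwise maximum of convex functions. *Proc. Amer. Math. Soc.* 128, 3553-3561 (2000).

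[7] Ha, T. X. D.: A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization. *Optimization* 67, 1031-1050 (2018). Statements are cited from the preprint of April 24, 2017.

[8] Ha, T. X. D.: A new concept of slope for set-valued maps and applications in set optimization studied with Kuroiwa's set approach. *Math. Methods Oper. Res.* 91, 137-158 (2020).

[9] Han, Y.: Directional derivatives and error bounds of merit functions in vector optimization. arXiv:2607.18781 (2026).

[10] Hantoute, A., López, M. A., Zălinescu, C.: Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions. *SIAM J. Optim.* 19, 863-882 (2008).

[11] Haydon, R.: Some more characterizations of Banach spaces containing $l_1$. *Math. Proc. Cambridge Philos. Soc.* 80, 269-276 (1976).

[12] Hiriart-Urruty, J.-B., Lemaréchal, C.: *Convex Analysis and Minimization Algorithms I*. Springer, Berlin, 1993.

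[13] Hörmander, L.: Sur la fonction d'appui des ensembles convexes dans un espace localement convexe. *Ark. Mat.* 3, 181-186 (1955).

[14] Huerga, L., Jiménez, B., Novo, V.: Lagrange multipliers in convex set optimization with the set and vector criteria. *Vietnam J. Math.* 48, 345-362 (2020).

[15] Kuroiwa, D.: On set-valued optimization. *Nonlinear Anal.* 47, 1395-1400 (2001).

[16] Pełczyński, A.: A note on the paper of I. Singer "Basic sequences and reflexivity of Banach spaces". *Studia Math.* 21, 371-374 (1962).

[17] Valadier, M.: Sous-différentiels d'une borne supérieure et d'une somme continue de fonctions convexes. *C. R. Acad. Sci. Paris Sér. A* 268, 39-42 (1969).

[18] Zălinescu, C.: *Convex Analysis in General Vector Spaces*. World Scientific, River Edge, NJ, 2002.
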